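# Cubic Obstructions and Kernels for D-Separating $k$ Pairs of Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $d$-separator for $k$ setpairs in a causal graph is one set of non-terminal vertices that $d$-separates all of them. Atherton, Ruths and Vetta showed that, for one setpair, the absence of a $d$-separator is always caused by a subgraph made of at most two directed paths. For $k$ singleton setpairs they gave an algorithm that examines $2^{4k^3}$ cases. We study how far these results can be pushed for $k$ singleton setpairs. We show that the absence of a $d$-separator is always caused by at most $32k^3$ directed paths, and we construct graphs in which $\Omega(k^3)$ are needed. The existence problem has a kernel with $O(k^3)$ vertices and arcs, and none of size $O(k^{3-\epsilon})$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. It can be solved in time $O(k^3(4^k+n+m))$ on graphs with $n$ vertices and $m$ arcs. Our algorithm generates every minimal pattern of dependence that a $d$-separator can create among the terminals, and we show that there can be $4^{k-o(k)}$ such patterns. Finally, unless $\mathrm P=\mathrm{NP}$, the smallest $d$-separator cannot be approximated within a factor $n^{1-\epsilon}$, even for two singleton setpairs.

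## 1 Introduction

Conditioning on a variable in a causal graph can destroy one dependence and create another. Consequently, a set that $d$-separates one pair of variables may be incompatible with every set that $d$-separates a second pair. This paper asks how complicated such conflicts can be, as a function of the number of pairs.

The case of a single setpair is well understood. It reduces to ordinary separation in an undirected graph [6], and minimum $d$-separators can be found in polynomial time [1, 8, 9]. Atherton, Ruths and Vetta [2] characterized existence by forbidden subgraphs. A setpair has no $d$-separator exactly when an arc joins its two sets or the graph contains a *hod*, a certain union of two directed paths.

For multiple setpairs, they proved that existence is NP-hard, even if all the sets are singletons. They also gave an algorithm for $k$ singleton setpairs that runs a greedy procedure $2^{4k^3}$ times [2, Theorem 7]. We know of no later improvement to this bound, and of no earlier bound on the size of obstructions or kernels for multiple setpairs.

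### 1.1 Overview of the Paper

In Section 2 we associate with each conditioning set a partition of the terminals, called its *profile*. We show that the existence of a $d$-separator depends only on a small table of such partitions. This builds on two ideas from [2, Section 6.2]: a $d$-separator may be closed under non-terminal ancestors, and the remaining decisions are choices between the left and right ends of a path.

Section 3 contains the upper bounds, which hold for $k$ arbitrary setpairs with $t$ terminals in total. They are a running time of $O(kt^2(2^t+n+m))$, obstructions made of at most $8kt^2$ directed paths, and a kernel with $O(kt^2)$ vertices and arcs. For singleton setpairs $t=2k$, so the problem is polynomial for $k=O(\log n)$. The bound in [2] gives this for $k=O(\log^{1/3}n)$.

Our main results are the lower bounds for singleton setpairs in Section 4. Obstructions can require $\Omega(k^3)$ directed paths, which is tight up to a constant factor. The exponent 3 in the kernel is optimal unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$; here we use the composition method of Dell and van Melkebeek [4] and Dell and Marx [3]. The base 4 is optimal for generating minimal profiles. We do not claim that it is optimal for merely deciding existence.

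In Section 5 we show that tractability does not extend to finding small $d$-separators. For two singleton setpairs, an $n^{1-\epsilon}$-approximation is already NP-hard.

### 1.2 Graph Theoretic Notation

Throughout, $G$ is a directed acyclic graph on a set $V$ of $n$ vertices, with $m$ arcs. We are given setpairs $(X_1,Y_1),\dots,(X_k,Y_k)$. These $2k$ sets, the *sides*, are non-empty and pairwise disjoint. Their union $T$ is the set of *terminals*, and $t=|T|$. We write $\mathcal A(W)$ for the set of ancestors of $W$, including $W$ itself. The *family* $\mathrm{fa}(v)$ consists of $v$ and its parents.

An internal vertex of a path is a *collider* if both of its arcs on the path point towards it. A set $Z$ *blocks* a path if the path has a non-collider in $Z$ or a collider outside $\mathcal A(Z)$. It *$d$-separates* $(X,Y)$ if it blocks every path between $X$ and $Y$. As in [2], terminals may not be selected. Thus a *$d$-separator* is a set $Z\subseteq V\setminus T$ that $d$-separates every setpair. We call $G$ *separable* if it has one.

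Subgraphs always keep all the terminals and setpairs. A $d$-separator of $G$ restricts to a $d$-separator of any subgraph. An *obstruction* in $G$ is a subgraph that is not separable. A *kernel* is a polynomial time algorithm that outputs an equivalent instance whose size is bounded in terms of the parameter.

For partitions $P,Q$ of a set, $P\le Q$ means that $P$ refines $Q$. The *join* $P\vee Q$ is the finest partition that both refine, and $\mathbf 0$ is the partition into singletons. We write $u\sim v$ when $u$ and $v$ share a block of the partition under discussion; this includes the case $u=v$. Finally, $[p]=\{1,\dots,p\}$.

## 2 Profiles and D-Separation

We use the following form of the moral graph criterion.

**Theorem 1** [6] *Let $X,Y,Z$ be disjoint. Let $\mathcal M$ be the undirected graph on $\mathcal A(X\cup Y\cup Z)\setminus Z$ obtained by making $\mathrm{fa}(v)\setminus Z$ a clique for every $v\in\mathcal A(X\cup Y\cup Z)$. Then $Z$ $d$-separates $(X,Y)$ if and only if no path of $\mathcal M$ joins $X$ to $Y$.*

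### 2.1 Closed Sets

The *closure* of $Z\subseteq V\setminus T$ is $\mathcal A(Z)\setminus T$, and $Z$ is *closed* if it equals its closure. Passing to the closure leaves $\mathcal A(Z)$ unchanged and only removes vertices from $\mathcal M$. So the closure of a $d$-separator is a $d$-separator, as shown in [2, Corollary 5].

Given $W\subseteq V$, link two distinct terminals if both lie in $\mathrm{fa}(v)$ for some $v\in\mathcal A(W)$. The *profile* $\pi(W)$ is the partition of $T$ into the connected components formed by these links. A set of non-terminals has the same profile as its closure, and
$$\pi(W\cup W')=\pi(W)\vee\pi(W').$$

For a fixed $Z$ and a side $S$, let $R_S$ be the set of vertices that have a directed path to $S$ in $G-Z$. Paths of length zero count, so $S\subseteq R_S$.

**Lemma 1** *A closed set $Z$ $d$-separates a setpair $(X,Y)$ if and only if $R_X\cap R_Y=\emptyset$ and no block of $\pi(Z)$ meets both $R_X$ and $R_Y$.*

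**Proof:** In $\mathcal M$, every vertex of $R_X$ is connected to $X$, every vertex of $R_Y$ is connected to $Y$, and distinct terminals in one block of $\pi(Z)$ are connected to each other. So both conditions are necessary.

Suppose they hold. Let $D$ be the union of $R_X$ and all the blocks that meet it. Then $D$ contains $X$ and avoids $R_Y$, and $D\cap T$ is a union of blocks. Take $v\in\mathcal A(X\cup Y\cup Z)$.

If $v\in\mathcal A(Z)$ then, as $Z$ is closed, $\mathrm{fa}(v)\setminus Z$ consists of terminals, and these lie in one block. Otherwise $v$ has a directed path to $X\cup Y$, and this path avoids $Z$. Then $\mathrm{fa}(v)\setminus Z$ lies inside $R_X$ or inside $R_Y$.

In both cases $\mathrm{fa}(v)\setminus Z$ is contained in $D$ or disjoint from it. Hence no edge of $\mathcal M$ leaves $D$. □

There are too many closed $d$-separators for a single-exponential algorithm to examine, even if we keep only the minimal ones. For even $k$, take $k/2$ pairs of sources and $k/2$ pairs of sinks. For each source $u$ and each sink pair $(x,y)$, add a path $x\leftarrow w\leftarrow u\to w'\to y$ with new vertices $w,w'$. By Lemma 1, the minimal $d$-separators choose one of $w,w'$ from each path, so there are $2^{k^2/2}$ of them. However, they all have profile $\mathbf 0$. We will therefore search over profiles.

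### 2.2 A Characterization Theorem

Let $\infty$ be a new symbol, larger than every partition. For a terminal $u$ and a side $S$, define $\lambda(u,S)$ as follows.

- If some directed path from $u$ to $S$, possibly of length zero, consists only of terminals, then $\lambda(u,S)=\infty$.
- Otherwise, call the first non-terminal on a directed path from $u$ to $S$ a *gate*. Let $\Gamma(u,S)$ be the set of all gates, and put $\lambda(u,S)=\pi(\Gamma(u,S))$.

In particular, $\lambda(u,S)=\mathbf 0$ if $u\notin\mathcal A(S)$. Next, let $V_0$ be the set of non-terminals that lie in $\mathcal A(X_i)\cap\mathcal A(Y_i)$ for some $i$, and put $\rho=\pi(V_0)$. The *table* of $G$ consists of $\rho$ and the $2kt$ entries $\lambda(u,S)$. It depends only on the subgraph induced by $\mathcal A(T)$.

A partition $P$ of $T$ is **feasible** if

(i) $\rho\le P$, and

(ii) for every $i$ and all $u\sim v$ in $P$, we have $\lambda(u,X_i)\le P$ or $\lambda(v,Y_i)\le P$.

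**Theorem 2** *The profile of every $d$-separator is feasible. Conversely, if $P$ is feasible then*
$$Z_P=\{w\in V\setminus T:\pi(\{w\})\le P\}$$
*is a $d$-separator, and $\pi(Z_P)\le P$.*

**Proof:** If $Z$ is closed, then a non-terminal outside $Z$ has no descendant in $Z$. This gives two facts about a closed set $Z$ and a side $S$.

(a) A non-terminal lies in $R_S$ if and only if it lies in $\mathcal A(S)\setminus Z$.

(b) A terminal $u$ lies outside $R_S$ if and only if $\lambda(u,S)\ne\infty$ and $\Gamma(u,S)\subseteq Z$.

Let $Z$ be a $d$-separator. We may assume it is closed. By Lemma 1 and (a) we have $V_0\subseteq Z$, which gives (i). If $u\sim v$ in $\pi(Z)$, then Lemma 1 shows that $u\notin R_{X_i}$ or $v\notin R_{Y_i}$. Now (b) gives (ii).

Conversely, let $P$ be feasible. The set $Z_P$ is closed, and $\pi(Z_P)\le P$. By (i) it contains $V_0$, so by (a) no non-terminal lies in $R_{X_i}\cap R_{Y_i}$. If $\lambda(u,S)\le P$ then $\Gamma(u,S)\subseteq Z_P$, and so $u\notin R_S$ by (b). Hence (ii) shows that no block of $P$ meets both $R_{X_i}$ and $R_{Y_i}$. In particular, no terminal lies in both sets and no block of $\pi(Z_P)$ meets both. Lemma 1 completes the proof. □

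A *minimal profile* is a partition that is minimal under $\le$ among the profiles of $d$-separators. Theorem 2 immediately gives the following.

**Corollary 1** *A graph is separable if and only if it has a feasible partition. Its minimal profiles are exactly its minimal feasible partitions.* □

## 3 Upper Bounds for Multiple Setpairs

### 3.1 A Branching Algorithm

Condition (ii) involves up to $kt^2$ left-or-right choices. The key point is that a choice needs to be made only when both options merge blocks, and this can happen at most $t-1$ times in succession.

**Theorem 3** *In time $O(kt^2(2^t+n+m))$ we can find a $d$-separator or show that none exists. In the same time we can generate a list of at most $2^{t-1}$ feasible partitions that includes every minimal profile. For singleton setpairs the time is $O(k^3(4^k+n+m))$.*

**Proof:** Two partitions can be joined or compared in time $O(t)$. So all the profiles $\pi(\{v\})$ can be computed, in topological order, in time $O(t(n+m))$. Each entry $\lambda(u,S)$ then needs a constant number of graph searches and at most $n$ joins, and $\rho$ needs $2k$ searches and at most $n$ joins. Thus the table takes time $O(kt^2(n+m))$.

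Grow a search tree whose root is $\rho$. At a node $P$, test (ii) in time $O(kt^2)$. If it holds, list $P$ and make it a leaf. Otherwise choose a violating triple $(i,u,v)$ and create the children
$$P\vee\lambda(u,X_i)\qquad\text{and}\qquad P\vee\lambda(v,Y_i),$$
omitting a child if its entry is $\infty$. Each child has fewer blocks than $P$. The tree therefore has fewer than $2^t$ nodes and at most $2^{t-1}$ leaves.

Let $Q$ be feasible. The root refines $Q$. If a node $P\le Q$ branches on $(i,u,v)$, then $u\sim v$ in $Q$, so by (ii) one of the children also refines $Q$. Hence some listed partition refines $Q$, and it equals $Q$ if $Q$ is minimal. Given any listed $P$, we compute $Z_P$ in time $O(tn)$. □

### 3.2 Obstructions and Kernels

**Theorem 4** *Every non-separable graph has an obstruction whose arcs are covered by at most $8kt^2$ directed paths. Moreover, for any graph we can construct in polynomial time a graph with $O(kt^2)$ vertices and arcs that has the same setpairs and the same table. For singleton setpairs these bounds are $32k^3$ and $O(k^3)$.*

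**Proof:** Passing to a subgraph cannot increase any entry of the table. We select directed paths that prevent the entries from decreasing.

If $\lambda(u,S)=\infty$, select one directed path of terminals from $u$ to $S$. Otherwise take a spanning forest of the links that define $\lambda(u,S)$. Each of its at most $t-1$ links $ab$ arises from a vertex $v$ with $a,b\in\mathrm{fa}(v)$ that is an ancestor of a gate $w$. For this link select:

- the arcs from $\{a,b\}\setminus\{v\}$ to $v$;
- a directed path from $v$ to $w$;
- a directed path from $u$ to $S$ whose first non-terminal is $w$.

Treat $\rho$ in the same way, now with $w\in V_0$. Here the last path is replaced by two paths, from $w$ to $X_i$ and from $w$ to $Y_i$, for a suitable $i$.

The number of selected paths is at most $2kt\cdot4(t-1)+5(t-1)\le 8kt^2$. Together with $T$ they form a subgraph with the same table as $G$. By Corollary 1, this proves the first statement.

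The selected paths may be long. To shorten them, form $G^+$ by adding an arc from each non-terminal to each of its proper descendants. This changes neither the ancestor relation nor the arcs whose tails are terminals. So the sets $\mathrm{fa}(v)\cap T$, the directed paths of terminals, the gates and $V_0$ are all unchanged. Thus $G^+$ has the same table as $G$.

In $G^+$, let each selected path that contains a non-terminal before its last vertex jump from its first non-terminal directly to its last vertex. The endpoints and the first non-terminal are preserved. Hence the resulting paths, together with $T$, form a subgraph of $G^+$ that still has the same table. Each path now has at most two arcs incident to a non-terminal. So this subgraph has at most $16kt^2+t^2$ arcs and $O(kt^2)$ vertices. □

The second statement gives a kernel. A feasible partition $P$ for the small graph yields the $d$-separator $Z_P$ in the original graph.

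## 4 Lower Bounds for Singleton Setpairs

The entries of a table cannot be prescribed independently. A link $ab$ placed in $\lambda(u,S)$ makes $a$ and $b$ ancestors of $S$, and so affects their entries too. We begin with a gadget that makes these side effects harmless.

### 4.1 The Switch Gadget

Let $U$ be a finite set divided into *classes*. An *equation* is a statement $a\sim b$ about two distinct elements of one class. A *condition* is either FALSE or a set of equations, read as a conjunction. The empty set is written TRUE.

A **switch** consists of a union of classes $K$ and two conditions $f(u),g(u)$ for each $u\in K$. We require that

- no equation of the switch lies in $K$, and
- no class contains both an equation of some $f(u)$ and an equation of some $g(v)$.

A *system* is a collection of switches on $U$. A *solution* is a partition of $U$ that refines the classes and has the following property. For each switch, and all $u,v\in K$ with $u\sim v$, the partition satisfies $f(u)$ or $g(v)$.

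**Lemma 2** *Take a system with $q$ switches, and suppose $U$ is split into pairs whose two elements lie in different classes. In polynomial time we can construct a graph with $|U|/2+q$ singleton setpairs whose minimal profiles are in bijection with the minimal solutions. In particular, the graph is separable if and only if the system has a solution.*

**Proof:** The elements of $U$ become source terminals, paired as given. Each switch contributes a new pair of sink terminals $(x,y)$. For each $u\in K$ proceed as follows.

If $f(u)$ is FALSE, add the arc $(u,x)$. Otherwise add a new non-terminal $w$ with arcs $u\to w\to x$. Then, for each equation $a\sim b$ in $f(u)$, add a new non-terminal $c$ with arcs $(a,c)$, $(b,c)$ and $(c,w)$. We call $(c,w)$ the *equation arc* of this occurrence of the equation. Repeat the construction with $g$ and $y$ in place of $f$ and $x$.

Each non-terminal is an ancestor of exactly one terminal, so $\rho=\mathbf 0$. Call a partition of $T$ *tidy* if it refines the classes on $U$ and each sink $x$ or $y$ forms its own block. The profile of any set of non-terminals is tidy, because its links all come from the vertices $c$. We check (ii) for a tidy partition $P$.

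For a setpair $(a,b)$ inside $U$, the only entries other than $\mathbf 0$ are $\lambda(a,\{a\})$ and $\lambda(b,\{b\})$. Since $a$ and $b$ lie in different blocks, (ii) holds.

Now take the setpair $(x,y)$ of a switch. By the second requirement on switches, no class outside $K$ contains both an ancestor of $x$ and an ancestor of $y$. No sink is an ancestor of both either. So (ii) holds on every block outside $K$.

By the first requirement, each $u\in K$ has just one directed path to $x$, namely $u\to x$ or $u\to w\to x$. Therefore $\lambda(u,\{x\})\le P$ if and only if $P$ satisfies $f(u)$. Likewise, $\lambda(v,\{y\})\le P$ if and only if $P$ satisfies $g(v)$.

Thus a tidy partition is feasible exactly when its restriction to $U$ is a solution. Minimal feasible partitions are tidy, since they are profiles, and refinements of tidy partitions are tidy. The lemma follows from Corollary 1. □

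The required pairing can always be arranged by adding $|U|$ new classes of size one.

**Observation 1** *Deleting an equation arc has the same effect on the table as deleting that occurrence of the equation from the system.*

Indeed, after the deletion $c$ is no longer an ancestor of a terminal. □

From now on, any condition that we do not specify is TRUE. The *rule*
$$u\sim v\ \Rightarrow\ F\text{ or }F'$$
is the switch in which $K$ is the class containing $u$ and $v$, with $f(u)=F$ and $g(v)=F'$. We omit $F'$ when it is FALSE. A *flag* is a class of size two. We identify a flag with its equation and treat it as a Boolean variable.

**Lemma 3** *A clause $\neg A_1\vee\dots\vee\neg A_a\vee B_1\vee\dots\vee B_b$ on flags can be enforced using $O(a+b+1)$ new elements and switches. That is, a partition of the old elements that refines their classes extends to one satisfying the new switches if and only if it satisfies the clause.*

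**Proof:** Add a class $\{z_0,\dots,z_a\}$, flags $D_0,\dots,D_b$, and the rules
$$A_j\Rightarrow z_{j-1}\sim z_j\quad(j\in[a]),\qquad\qquad z_0\sim z_a\Rightarrow D_0,$$
$$D_{j-1}\Rightarrow B_j\text{ or }D_j\quad(j\in[b]),\qquad\qquad D_b\Rightarrow\text{FALSE}.$$
If the clause is false, these force $z_0\sim z_a$ and then $D_0,\dots,D_b$, a contradiction.

If the clause is true, merge $z_{j-1}$ with $z_j$ exactly when $A_j$ is true. If some $A_j$ is false, make all the new flags false. Otherwise some $B_j$ is true, and we make exactly $D_0,\dots,D_{j-1}$ true. □

### 4.2 The Cubic Lower Bounds

We now store $p^3$ formulas in a system whose number of elements and switches is linear in $p$. A solution selects one of $p^2$ table entries. That entry writes $p$ formulas into a shared set of flags, and the solution must satisfy one of them.

**Lemma 4** *Let $\mathcal C$ be a set of $s\ge1$ clauses, each with at most three literals. Let $\varphi_{ijl}\subseteq\mathcal C$ be a formula for each $(i,j,l)\in[p]^3$. In polynomial time we can construct a system with $O(ps)$ elements and switches that has a solution if and only if some $\varphi_{ijl}$ is satisfiable.*

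**Proof:** Take a flag for each variable occurring in $\mathcal C$. Take flags $I_i,J_j,L_l$ for $i,j,l\in[p]$, and flags $M_{l,C}$ for $l\in[p]$ and $C\in\mathcal C$. Add one further class
$$K=\{o,r_1,\dots,r_p,e_1,\dots,e_p\}.$$
The system has three parts.

1. *Selection.* Using Lemma 3, enforce the clauses $\bigvee_i I_i$, $\bigvee_j J_j$ and $\bigvee_l L_l$. Add the rules $I_i\Rightarrow r_i\sim o$ and $J_j\Rightarrow e_j\sim o$.

2. *Lookup.* For each $j\in[p]$, add a switch on $K$ with $g(e_j)=\text{FALSE}$ and
$$f(r_i)=\{M_{l,C}: l\in[p],\ C\in\varphi_{ijl}\}\qquad(i\in[p]).$$

3. *Verification.* Using Lemma 3, enforce the clause $\neg L_l\vee\neg M_{l,C}\vee C$ for every $l$ and $C$.

This uses $O(ps)$ elements and switches.

Given a solution, choose true flags $I_i$, $J_j$ and $L_l$. Then $r_i\sim o\sim e_j$. The $j$th lookup switch therefore makes $M_{l,C}$ true for every $C\in\varphi_{ijl}$. By the verification clauses, the variable flags satisfy $\varphi_{ijl}$.

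Conversely, suppose $\varphi_{ijl}$ is satisfiable, and set the variable flags to a satisfying assignment. Among the selection flags make only $I_i,J_j,L_l$ true. Let $\{o,r_i,e_j\}$ be the only non-singleton block in $K$. Make $M_{l',C}$ true exactly when $C\in\varphi_{ijl'}$.

The $j$th lookup switch is satisfied because $f(o)$, $f(r_i)$ and $f(e_j)$ all hold. For $j'\ne j$, the $j'$th switch is satisfied because $e_{j'}$ is alone in its block and $f(e_{j'})$ is TRUE. The selection rules and all the clauses hold too. By Lemma 3, this partition extends to a solution. □

Our first application shows that the analogue of a hod for $k$ pairs can need cubically many directed paths.

**Theorem 5** *For every sufficiently large $k$ there is a non-separable graph with $k$ singleton setpairs in which covering the arcs of any obstruction requires $\Omega(k^3)$ directed paths.*

**Proof:** In Lemma 4, let $\mathcal C$ consist of the empty clause alone, and let every $\varphi_{ijl}$ equal $\mathcal C$. None of these formulas is satisfiable. So Lemma 2 gives a non-separable graph with $O(p)$ singleton setpairs.

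The lookup switches contain $p^3$ equation arcs, one for each triple $(i,j,l)$. By Observation 1, deleting the arc for $(i,j,l)$ amounts to replacing $\varphi_{ijl}$ by the formula with no clauses, which is satisfiable. The graph then becomes separable, and so do all its subgraphs. Hence every obstruction contains all $p^3$ of these arcs.

No directed path contains two equation arcs, because the head of such an arc leads only to a sink terminal. So $p^3$ directed paths are needed. Finally, choose $p=\Omega(k)$ so that there are at most $k$ setpairs, and add isolated pairs to reach exactly $k$. □

The second application uses the following result of Dell and van Melkebeek [4], in the form given in [3, Lemma 2.1].

**Lemma 5** [3, 4] *Let $\mathcal L$ be an NP-hard language, let $\Pi$ be a problem with parameter $k$, and let $d>0$. Suppose a polynomial time reduction maps any $N$ instances of $\mathcal L$, each of size at most $\sigma$, to one instance of $\Pi$ with $k\le N^{1/d+o(1)}\mathrm{poly}(\sigma)$. Suppose the output is a yes-instance exactly when at least one input is. Then, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, $\Pi$ has no kernel of size $O(k^{d-\epsilon})$ for any $\epsilon>0$.*

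**Theorem 6** *Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, the problem of deciding whether $k$ singleton setpairs have a $d$-separator has no kernel of size $O(k^{3-\epsilon})$ for any $\epsilon>0$.*

**Proof:** Take $N$ instances of 3-SAT of size at most $\sigma$. Rename their variables so that all come from one set of $\sigma$ variables. Then every formula is a subset of one set $\mathcal C$ of $O(\sigma^3)$ clauses. Put $p=\lceil N^{1/3}\rceil$, and repeat a formula until there are $p^3$ of them.

Lemmas 4 and 2 give a graph with $k=O(N^{1/3}\sigma^3)$ singleton setpairs. It is separable if and only if one of the formulas is satisfiable. Now apply Lemma 5 with $d=3$. □

Size here may be measured in bits or in vertices and arcs, as these differ by at most a logarithmic factor.

### 4.3 The Number of Minimal Profiles

By Theorem 3, a graph with $k$ singleton setpairs has fewer than $4^k$ minimal profiles. To approach this bound, almost every terminal must account for an independent binary choice. Each switch adds two terminals that make no choice, so a switch must be shared by many choices.

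**Theorem 7** *For infinitely many $k$ there is a graph with $k$ singleton setpairs and at least $4^{k-O(k/\log k)}$ minimal profiles.*

**Proof:** Let $\ell\ge1$ and $r=2^\ell$. Take the complete binary tree of depth $\ell$, and write $\nu0,\nu1$ for the children of an internal node $\nu$. Give each node a label $c(\nu)\in\{0,\dots,\ell+1\}$. We require that the root has label $0$, that siblings have different labels, and that no label repeats along a path from the root. Such labels can be chosen from the top down, since the path to an internal node uses at most $\ell$ of the $\ell+2$ labels.

The set $U$ consists of

- *tokens* $z(\alpha,\beta,j)$, for $\alpha,\beta\in[r]$ and $j\in[\ell+1]$;
- *anchors* $a(\alpha,\nu)$, for $\alpha\in[r]$ and each node $\nu$.

Class $(\alpha,j)$ contains the tokens $z(\alpha,\cdot,j)$ and the anchors $a(\alpha,\nu)$ with $c(\nu)=j$. We also use $z(\alpha,\beta,0)$ as another name for the anchor $a(\alpha,\mathrm{root})$. Let $E(\alpha,\beta,\nu)$ be the statement
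$$z(\alpha,\beta,c(\nu))\sim a(\alpha,\nu).$$
It is always true when $\nu$ is the root, and it is an equation otherwise.

For each $\beta$ and each internal node $\nu$, create one switch. Its set $K$ is the union over $\alpha$ of the classes $(\alpha,c(\nu))$. For every $\alpha$, set
$$f\big(z(\alpha,\beta,c(\nu))\big)=\{E(\alpha,\beta,\nu0)\},\qquad g\big(a(\alpha,\nu)\big)=\{E(\alpha,\beta,\nu1)\}.$$
This is a valid switch, since $\nu$, $\nu0$ and $\nu1$ have distinct labels. Elements with different $\alpha$ never share a block. So the system says precisely that, for all $\alpha,\beta$ and internal $\nu$,
$$E(\alpha,\beta,\nu)\ \Rightarrow\ E(\alpha,\beta,\nu0)\text{ or }E(\alpha,\beta,\nu1).\tag{1}$$

Choose a root-to-leaf path for each of the $r^2$ pairs $(\alpha,\beta)$. Take the finest partition in which $E(\alpha,\beta,\nu)$ holds at every node $\nu$ of the chosen path. Labels do not repeat along a path, so each token is joined to at most one anchor. Hence $E(\alpha,\beta,\nu)$ holds only at nodes of the chosen path.

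It follows that this partition is a solution, and that different choices give incomparable partitions. Conversely, by following (1) from the root, we see that every solution is refined by one of these partitions. There are therefore exactly $2^{\ell r^2}$ minimal solutions.

Pair each element having odd $\alpha$ with its counterpart for $\alpha+1$, and apply Lemma 2. There are $r(r-1)$ switches, so
$$2k=(\ell+1)r^2+r(2r-1)+2r(r-1)\le(\ell+5)r^2.$$
Thus $\ell r^2\ge 2k\ell/(\ell+5)$, and $\ell=\Theta(\log k)$. The bound follows. □

Theorem 7 concerns generating minimal profiles. For deciding existence we have only a weaker, conditional bound. Lemmas 2 and 3 turn a CNF formula of length $L$ into a graph with $O(L)$ singleton setpairs. (The reduction in [2] also uses linearly many pairs.) Hence an algorithm with running time $2^{k^{1-\epsilon}}n^{O(1)}$, where $0<\epsilon<1$, would solve CNF-SAT in time $O(2^{L^{1-\epsilon/2}})$. This would refute the Satisfiability Hypothesis of Stearns and Hunt [7]. We leave open whether time $2^{o(k)}n^{O(1)}$ is possible.

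## 5 Minimum D-Separators for Two Singleton Setpairs

Neither our algorithm nor that of [2] controls the size of its output. We finish by showing that this is unavoidable as soon as there is a second pair. The construction adapts the clause gadget of [2, Section 6.1], replacing its dummy terminals by large sets of identical non-terminals.

**Theorem 8** *Let $0<\epsilon<1$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial time $n^{1-\epsilon}$-approximation algorithm for the minimum cardinality $d$-separator, even on separable graphs with two singleton setpairs.*

**Proof:** We reduce from the NP-complete Set Splitting problem [5]. We are given non-empty subsets $S_1,\dots,S_q$ of a set $E$. The question is whether some colouring $\chi:E\to\{0,1\}$ leaves no $S_i$ monochromatic. Put $\sigma=|E|+\sum_i|S_i|$ and $b=(10\sigma^2+1)^{\lceil1/\epsilon\rceil}$.

The setpairs are $(s_0,s_1)$ and $(x,y)$. A *bundle* on two vertices is a set of $b$ new sources, each with an arc to both vertices.

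- For each $e\in E$, add vertices $e^0,e^1$, arcs $(e^0,s_0)$ and $(e^1,s_1)$, and a bundle on $e^0,e^1$.
- For each set $S_i=\{e_1,\dots,e_r\}$ and each $\gamma\in\{0,1\}$, add a *chain of colour $\gamma$*. It has new vertices $c_1,\dots,c_r$, arcs $(c_j,e_j^\gamma)$, and a bundle on each two consecutive members of $x,c_1,\dots,c_r,y$.

There are at most $4\sigma$ bundles, so $n\le4+2\sigma+4\sigma b\le10\sigma b$. All four terminals are sinks, so $V\setminus T$ is a $d$-separator by Theorem 1.

Suppose $\chi$ leaves no set monochromatic. Let $Z$ consist of the vertices $e^{\chi(e)}$ and those vertices $c_j$ that are their parents. Then $|Z|=\sigma$. We apply Theorem 1 to each setpair.

For $(s_0,s_1)$, the relevant ancestors are all vertices except $x$ and $y$. Give colour $\gamma$ to $s_\gamma$, to each $e^\gamma$, and to each chain of colour $\gamma$, including its bundles. Give colour $1-\chi(e)$ to the bundle on $e^0,e^1$. Once $Z$ is removed, the family of $e^{\chi(e)}$ consists of this bundle alone. Every other relevant family is already monochromatic. So $s_0$ and $s_1$ are $d$-separated.

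For $(x,y)$, the graph $\mathcal M$ contains only $x$, $y$ and bundle vertices. Its edges come from the families of $x$, $y$ and the vertices of $Z$. Every chain has a vertex $c_j\notin Z$; fix one in each chain. Let $D$ consist of $x$ and the chain bundles that precede these fixed vertices. No edge of $\mathcal M$ leaves $D$, so $x$ and $y$ are $d$-separated.

Conversely, let $Z$ be a $d$-separator with $|Z|<b$. Every bundle has a vertex $h$ outside $Z$. The path $s_0\leftarrow e^0\leftarrow h\to e^1\to s_1$ must be blocked, so we can choose $\chi(e)$ with $e^{\chi(e)}\in Z$. Suppose some $S_i$ is monochromatic with colour $\gamma$. Its chain of colour $\gamma$ contains a path
$$x\leftarrow h_0\to c_1\leftarrow h_1\to\cdots\to c_r\leftarrow h_r\to y$$
with every $h_j\notin Z$. Every collider $c_j$ has a child in $Z$, so the path is unblocked, a contradiction.

Thus the optimum is at most $\sigma$ for a yes-instance and at least $b$ for a no-instance. Since
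$$n^{1-\epsilon}\sigma\le10\sigma^2b^{1-\epsilon}<b,$$
an $n^{1-\epsilon}$-approximation algorithm would distinguish the two cases. □
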